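# Scheduled sampling keeps sequence-level variation above a √T threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive models are often trained with scheduled sampling, which replaces some input tokens by the model's own samples. Previous work showed for two tokens that this procedure is inconsistent, and suggested that it teaches models to ignore their prefix. We determine what it learns for every data distribution, length $T$ and ground-truth rate $\eta$. Averages of token features keep their true distribution if $\eta\sqrt T\to\infty$ and collapse to their mean if $\eta\sqrt T\to0$, and both conditions are sharp. The cross-entropy grows by at most a factor $1/\eta$ at any length, and the trade-off between likelihood and tolerance to corrupted prefixes is optimal on large alphabets. Treating the sampled tokens as constants is essential: a global minimizer of the same loss can drop a mode that carries 49% of the data.

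## 1 Introduction

Autoregressive models are trained on prefixes from the data, but they generate from their own prefixes. Scheduled sampling (Bengio et al., 2015) addresses this mismatch. Each input token is the ground truth with probability $\eta$ and a sample from the model otherwise, while the targets stay unchanged. The method has been adapted to Transformers (Mihaylova and Martins, 2019), parallelized (Duckworth et al., 2019) and made differentiable (Goyal et al., 2017). Unlike DAgger (Ross et al., 2011), it has no expert who relabels the modified prefix, so the guarantees of interactive imitation learning do not apply.

Huszár (2015) analyzed sequences of length two and showed that the objective is improper: at $\eta=0$, its optimum is the product of the marginals. He argued that intermediate rates give a model between this product and the data distribution. He also suggested that the method pushes models to predict from the position alone. This is the standard objection to scheduled sampling (e.g., Lamb et al., 2016). To our knowledge, it has remained open what the method learns on longer sequences, how large its bias is, and when it does ignore the prefix.

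We answer these questions for unlimited data and capacity. We find the fixed point of training in closed form (Theorem 1). It preserves the variation of sequence-level averages as soon as many more than $\sqrt T$ of the $T$ inputs are ground truth (Theorem 2). Its bias is bounded by the entropy of the data, whatever the length (Theorem 3), and it attains an optimal robustness trade-off (Theorem 4). Global minimizers of the objective behave differently, and need not lie between the data distribution and the product (Theorem 5).

The update rule that we derive has been postulated in other contexts: as predictive recursion (Newton, 2002; Fortini and Petrone, 2020), as conservative belief updating (Epstein et al., 2010), and as Soft-Bayes (Orseau et al., 2017). The proof of Theorem 3 uses the potential argument of Soft-Bayes. The proof of Theorem 4 uses random experts, as is customary in lower bounds for online prediction (Vovk, 1998).

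## 2 Method

Let $A$ be an alphabet of $n\ge2$ tokens and let $P$ be the data distribution on $A^T$, with entropy $H(P)$ in nats. A model $q$ assigns a distribution $q(\cdot\mid y_{<t})$ on $A$ to every prefix. It generates sequences from $Q(y)=\prod_t q(y_t\mid y_{<t})$. For conditional generation, all statements apply to each prompt separately.

Fix $\eta\in(0,1)$ and write $\varepsilon=1-\eta$. Scheduled sampling draws targets $X$ and inputs $Y$ from

$$
\mathbb P_q(x,y)=P(x)\prod_{t=1}^T\Big(\eta\,\mathbb 1\{y_t=x_t\}+\varepsilon\,q(y_t\mid y_{<t})\Big). \tag{1}
$$

The loss of a model $q'$ on these inputs is

$$
L(q';q)=\mathbb E_q\sum_{t=1}^T-\log q'(X_t\mid Y_{<t}).
$$

The algorithm of Bengio et al. (2015) does not differentiate through the samples, so it descends only in the first argument. Its fixed points are therefore the *equilibria*, the models with $q\in\arg\min_{q'}L(q';q)$. In the terminology of Perdomo et al. (2020), equilibria are performatively stable, whereas minimizers of $L(q;q)$ are performatively optimal.

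We now construct a model $q^*$. Given a sequence $y$, define distributions $\pi_t$ on $A^T$ and $q_t$ on $A$ by $\pi_0=P$ and

$$
q_t(a)=\pi_{t-1}(X_t=a),\qquad 
\pi_t=\eta\,\pi_{t-1}(\,\cdot\mid X_t=y_t)+\varepsilon\,\pi_{t-1}. \tag{2}
$$

If $q_t(y_t)=0$, put $\pi_t=\pi_{t-1}$. Every $\pi_t$ has the same support as $P$. Set $q^*(\cdot\mid y_{<t})=q_t$, and let $Q^*$ be the distribution that it generates.

**Theorem 1.** *The model $q^*$ is an equilibrium, and every equilibrium agrees with it on all prefixes of positive $Q^*$-probability. Under $\mathbb P_{q^*}$, the input $Y$ has law $Q^*$, and $\pi_t$ is the conditional law of $X$ given $Y_{\le t}$.*

(Proof) By Gibbs' inequality, $q$ is an equilibrium if and only if

$$
q(a\mid y_{<t})=\mathbb P_q(X_t=a\mid Y_{<t}=y_{<t}) \tag{3}
$$

for all $t$, all $a$ and all prefixes of positive probability. The right side depends on $q$ only at positions before $t$. We proceed by induction, with the hypothesis

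$$
\mathbb P_q(X=x,\,Y_{<t}=y_{<t})=Q^*(y_{<t})\,\pi_{t-1}(x).
$$

It holds for $t=1$ and every $q$. Under this hypothesis, (3) at position $t$ says exactly that $q(\cdot\mid y_{<t})=q_t$ whenever $Q^*(y_{<t})>0$. In that case, (1) gives

$$
\mathbb P_q(X=x,\,Y_{\le t}=y_{\le t})
=Q^*(y_{<t})\,\pi_{t-1}(x)\big(\eta\,\mathbb 1\{x_t=y_t\}+\varepsilon q_t(y_t)\big)
=Q^*(y_{\le t})\,\pi_t(x).
$$

Both sides vanish if $q_t(y_t)=0$. This is the hypothesis for $t+1$, and all claims follow. ∎

Intuitively, a sampled token has the same conditional law as a true token, so the model cannot tell them apart. It conditions on each token with weight $\eta$ and skips it with weight $\varepsilon$. The training inputs and the generated sequences then have exactly the same distribution. Moreover, the training pair $(X,Y)$ couples a datapoint to a generated sequence, which lets us compare the two.

We use this coupling to study variation between sequences. For arbitrary functions $f_t:A\to[0,1]$, let

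$$
S(y)=\frac1T\sum_{t=1}^T f_t(y_t).
$$

An example is the fraction of tokens in a document that belong to one language or topic. A model that ignores its prefix has $\operatorname{Var}S\le1/(4T)$, whereas the data can have variance of constant order. Write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$.

**Theorem 2.** *For every $P$ and every $S$, the pair $(X,Y)\sim\mathbb P_{q^*}$ satisfies*

$$
\|S(Y)-S(X)\|_2\le\frac{5\sqrt\varepsilon}{4\,\eta\sqrt T}, \tag{4}
$$

$$
\|S(Y)-\mathbb ES(X)\|_2\le\frac1{2\sqrt T}+\frac{\eta\sqrt T}{3}. \tag{5}
$$

(Proof) Let $m_t=\sum_aq_t(a)f_t(a)$, which is a function of $Y_{<t}$. Put $u_t=f_t(Y_t)-m_t$ and $v_t=f_t(X_t)-m_t$. By Theorem 1, both $X_t$ and $Y_t$ have law $q_t$ given $Y_{<t}$. Hence $\mathbb Eu_t^2=\mathbb Ev_t^2\le1/4$, and $(u_t)$ is a martingale difference sequence for the filtration $\sigma(Y_{\le t})$.

By (1), we also have $\mathbb E[u_t\mid X,Y_{<t}]=\eta v_t$. Thus $(u_t-\eta v_t)$ is a martingale difference sequence for the larger filtration $\sigma(X,Y_{\le t})$, with second moments $(1-\eta^2)\mathbb Eu_t^2$. Summing the identity

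$$
\eta\big(f_t(Y_t)-f_t(X_t)\big)=(u_t-\eta v_t)-\varepsilon u_t
$$

over $t$ and applying the triangle inequality gives

$$
\eta T\,\|S(Y)-S(X)\|_2\le\big(\sqrt{1-\eta^2}+\varepsilon\big)\frac{\sqrt T}2\le\frac{1+\sqrt2}{2}\sqrt{\varepsilon T}.
$$

This proves (4).

For (5), fix $t$ and let $M_s=\mathbb E_{\pi_s}f_t(X_t)$. By Theorem 1, this is a martingale from $M_0=\mathbb Ef_t(X_t)$ to $M_{t-1}=m_t$. By (2), on the event $Y_s=a$ its increment is

$$
M_s-M_{s-1}=\eta\Big(\mathbb E_{\pi_{s-1}}[f_t(X_t)\mid X_s=a]-\mathbb E_{\pi_{s-1}}f_t(X_t)\Big).
$$

Given $Y_{<s}$, the token $Y_s$ has the law of $X_s$ under $\pi_{s-1}$. The conditional second moment of the increment is therefore at most $\eta^2\operatorname{Var}_{\pi_{s-1}}f_t(X_t)\le\eta^2/4$. Hence $\|m_t-\mathbb Ef_t(X_t)\|_2\le\eta\sqrt{t-1}/2$. Finally,

$$
S(Y)-\mathbb ES(X)=\frac1T\sum_tu_t+\frac1T\sum_t\big(m_t-\mathbb Ef_t(X_t)\big),
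$$

and $\sum_{t\le T}\sqrt{t-1}\le\frac23T^{3/2}$ gives (5). ∎

In other words, $S$ keeps its true law if $\eta\sqrt T\to\infty$ and collapses to its mean if $\eta\sqrt T\to0$. Section 3 shows that neither condition can be weakened. The coupling does not depend on $S$, so joint laws are preserved as well, such as that of the topic frequencies in the two halves of a document. Intuitively, the model's belief performs a random walk with steps of size $\eta$, and it needs about $\eta^{-2}$ tokens to commit to one kind of sequence.

We next bound the loss in likelihood, on clean and on corrupted prefixes. Let $d(x,y)$ be the Hamming distance.

**Theorem 3.** *For all $x,y\in A^T$, with $d=d(x,y)$,*

$$
\prod_{t:\,x_t=y_t}q^*(x_t\mid y_{<t})\ \ge\ \max\Big\{\eta^{T-d}\varepsilon^dP(x),\ \big(\varepsilon^dP(x)\big)^{1/\eta}\Big\}. \tag{6}
$$

*Moreover,*

$$
\mathrm{KL}(P\,\|\,Q^*)\le\min\Big\{(T-1)\log\frac1\eta,\ \frac\varepsilon\eta H(P)\Big\}. \tag{7}
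$$

(Proof) Assume $P(x)>0$ and run (2) along $y$. The ratio $\pi_t(x)/\pi_{t-1}(x)$ equals $\varepsilon+\eta/q_t(x_t)$ if $x_t=y_t$, and is at least $\varepsilon$ otherwise. Therefore

$$
1\ge\pi_T(x)\ge P(x)\,\varepsilon^d\prod_{t:\,x_t=y_t}\Big(\varepsilon+\frac{\eta}{q_t(x_t)}\Big).
$$

For $z>0$ we have $\varepsilon+\eta z\ge\eta z$, and $\varepsilon+\eta z\ge z^\eta$ by the weighted AM–GM inequality. These give the two terms in (6).

For $y=x$, the second term reads $Q^*(x)\ge P(x)^{1/\eta}$, which gives the entropy bound in (7). Stopping the product one step earlier gives

$$
q_T(x_T)\ge\pi_{T-1}(x)\ge P(x)\prod_{t<T}\frac{\eta}{q_t(x_t)}.
$$

Thus $Q^*(x)\ge\eta^{T-1}P(x)$, which gives the other bound. ∎

Consistency thus only requires $\varepsilon H(P)/\eta\to0$, however long the sequences are. In particular, scheduled sampling has no bias when the prompt determines the output.

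The bias buys robustness. In (6), a corrupted token costs a fixed factor in the guarantee for all uncorrupted tokens together. Under the true conditionals of $P$, one corrupted token can make the remaining ones impossible. Our next result shows that no method offers a better exchange on large alphabets.

**Theorem 4.** *Let $\alpha,\beta>0$. Suppose that for every $T$ and every $P$ on $A^T$, some model $q$ satisfies*

$$
\prod_{t:\,x_t=y_t}q(x_t\mid y_{<t})\ge\alpha^{T-d(x,y)}\beta^{d(x,y)}P(x)\qquad\text{for all }x,y.
$$

*Then $\alpha+(1-1/n)\beta\le1$.*

By (6), scheduled sampling attains every pair with $\alpha+\beta=1$.

(Proof) Fix a rational $\rho\in(0,1)$ and take $T$ such that $\rho T$ is an integer. A uniform sequence agrees with a given $y$ in exactly $\rho T$ positions with probability

$$
\kappa=\binom T{\rho T}n^{-\rho T}(1-1/n)^{(1-\rho)T}.
$$

Draw $N=\lceil(T\log n+1)/\kappa\rceil$ independent uniform sequences. Since $n^Te^{-N\kappa}<1$, there is an outcome in which every $y$ agrees with one of them in exactly $\rho T$ positions. Let $P$ be uniform on this set.

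Given the model $q$, choose $y$ token by token so that $q(y_t\mid y_{<t})\le1/n$ for all $t$. The hypothesis for the matching $x$ gives

$$
n^{-\rho T}\ge\alpha^{\rho T}\beta^{(1-\rho)T}/N.
$$

Take $T$-th roots and let $T\to\infty$. With $\beta'=(1-1/n)\beta$, Stirling's formula yields

$$
\Big(\frac\alpha\rho\Big)^\rho\Big(\frac{\beta'}{1-\rho}\Big)^{1-\rho}\le1.
$$

Letting $\rho\to\alpha/(\alpha+\beta')$ gives $\alpha+\beta'\le1$. ∎

Finally, one may try to minimize $L(q;q)$ itself, by also differentiating through the samples. This changes the outcome qualitatively.

**Theorem 5.** *Let $A=\{0,1\}$ and $X=(B,\dots,B)$, where $B$ is Bernoulli with mean $p\in(0,1/2)$. For every $\delta>0$ there is $\eta_0>0$ such that, for all $\eta\le\eta_0$ and all $T\ge\eta^{-2}$, every minimizer $q$ of $L(q;q)$ satisfies*

$$
\mathbb E_{Y\sim Q}\Big[\frac1T\sum_tY_t\Big]\le\delta.
$$

The proof is in Appendix A. For the data, for the product of its marginals and for the equilibrium, this expectation equals $p$, which may be $0.49$. Intuitively, the minimizer predicts zeros on purpose. Any one in its input is then likely to be ground truth, which reveals $B$ quickly during training. During generation, no such token arrives.

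## 3 Examples

We evaluate $Q^*$ exactly on two distributions, which show that Theorems 2 and 3 are sharp.

**A repeated bit.** Let $X=(B,\dots,B)$ with $\mathbb P(B=1)=p\in(0,1)$, and let $S$ be the fraction of ones. The prediction $m_t=q_t(1)$ is a martingale with $m_1=p$ and $m_{t+1}=\eta Y_t+\varepsilon m_t$. It follows that

$$
\mathbb E[m_t(1-m_t)]=p(1-p)(1-\eta^2)^{t-1}.
$$

For $s<t$ we have $\mathbb E[Y_t\mid Y_{\le s}]=m_{s+1}$, so

$$
\operatorname{Cov}(Y_s,Y_t)=\eta\,p(1-p)+\varepsilon\operatorname{Var}m_s=p(1-p)\big(1-\varepsilon(1-\eta^2)^{s-1}\big).
$$

If $T\to\infty$ and $\eta\sqrt T\to\lambda\in(0,\infty)$, summing these covariances gives

$$
\frac{\operatorname{Var}S(Y)}{\operatorname{Var}S(X)}\ \longrightarrow\ 2\int_0^1(1-u)\big(1-e^{-\lambda^2u}\big)\,du\ \in(0,1).
$$

Together with Theorem 2 and a subsequence argument, this settles the threshold. The law of $S$ is asymptotically preserved for all $P$ and $S$ if and only if $\eta\sqrt T\to\infty$. It collapses for all $P$ and $S$ if and only if $\eta\sqrt T\to0$.

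For $p=1/2$, the model repeats a constant prefix of length $t$ with probability $1-\varepsilon^t/2$. Hence

$$
\lim_{T\to\infty}\mathrm{KL}(P\,\|\,Q^*)=\sum_{t\ge1}-\log\Big(1-\frac{\varepsilon^t}2\Big)\ge\frac{\varepsilon}{2\eta}=\frac1{2\log2}\cdot\frac\varepsilon\eta H(P).
$$

The recursion (2) treats independent blocks separately, so concatenating copies multiplies both the divergence and the entropy. The entropy bound in (7) is therefore tight up to the factor $2\log2<1.39$, for every $\eta$ and for arbitrarily large entropy.

**Overlapping pairs.** Let $U_0,\dots,U_T$ be independent and uniform on $k$ symbols, and let $X_t=(U_{t-1},U_t)$. Under $\pi_{t-1}$, the pair $(U_t,U_{t+1})$ is still uniform and independent of $U_{t-1}$. For $x$ in the support, (2) thus gives $q^*(x_{t+1}\mid x_{\le t})=\eta/k+\varepsilon/k^2$, and

$$
Q^*(x)=P(x)\,(\eta+\varepsilon/k)^{T-1}.
$$

Letting $k\to\infty$ shows that the supremum of $\mathrm{KL}(P\|Q^*)$ over all alphabets and distributions is exactly $(T-1)\log(1/\eta)$. This example also marks the limit of Theorem 2: constraints between neighboring tokens can be violated at a constant rate.

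## 4 Conclusion

Scheduled sampling learns Bayesian conditioning damped by the ground-truth rate. This weakens local constraints, but it preserves the variation of sequence-level averages until only about $\sqrt T$ inputs are ground truth. Its likelihood cost is small when the output has low entropy. Appendix B shows that the resulting model still learns in context, with efficiency $1-\varepsilon^2$. Appendix C gives guarantees for models that are only close to equilibrium.

Our analysis concerns population losses, a constant rate, and replacement by sequential sampling. It does not cover greedy replacement, and it describes global minimizers only for the distribution in Theorem 5.

## A Global minimizers can drop a mode

We prove Theorem 5. Minimizers exist because $L(q;q)$ is lower semicontinuous on a compact set. Let $\Lambda=\log(1/\eta)$. All asymptotics are for $\eta\to0$ with $p$ fixed, uniformly over $T\ge\eta^{-2}$ and over minimizers.

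**Step 1: a model with small loss.** Prepend the symbol $Y_0=0$. When the input ends in a run of exactly $k$ equal symbols, let the model predict the other symbol with probability

$$
\delta_k=\frac{\eta}{\Lambda(1+\eta k)^2},\qquad\text{so that}\qquad\sum_{k\ge1}\delta_k\le\frac1\Lambda.
$$

Losses are nonnegative, so we may bound the loss on an infinite sequence. Charge each prediction to the run in which its prefix ends. Call a run *correct* if its symbol is $B$, and *wrong* otherwise.

A correct run costs at most $\sum_k-\log(1-\delta_k)\le2/\Lambda$, and it ends with probability at most $1/\Lambda$. A wrong run survives each step with probability at most $\varepsilon$. Given its start, its expected cost is therefore at most

$$
\sum_{k\ge1}\varepsilon^{k-1}\log\frac1{\delta_k}\le\sum_{k\ge1}\varepsilon^{k-1}(\Lambda+\log\Lambda+2\eta k)=\frac{\Lambda+\log\Lambda+2}\eta.
$$

Runs alternate, and the first is wrong with probability $p$. In expectation there are thus at most $\Lambda/(\Lambda-1)$ correct runs and at most $p+1/(\Lambda-1)$ wrong runs. Consequently,

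$$
\min_qL(q;q)\le(p+o(1))\,\Lambda/\eta. \tag{8}
$$

**Step 2: extreme predictions are expensive.** Let $q$ be a minimizer. Let $R_b$ be the law of the training input $Y$ given $B=b$, and put

$$
\ell_b=\mathbb E_{R_b}\sum_t-\log q(b\mid Y_{<t}).
$$

Then $L(q;q)=(1-p)\ell_0+p\ell_1$, so (8) gives $\ell_0,\ell_1=O(\Lambda/\eta)$.

Set $\tau=\eta\Lambda^2$, and call step $t$ *$b$-extreme* if $q(b\mid Y_{<t})\le\tau$. Let $a_b$ be $\eta$ times the expected number of $b$-extreme steps under $R_b$. Each such step contributes at least $\log(1/\tau)=(1-o(1))\Lambda$ to the sum defining $\ell_b$. Hence (8) implies

$$
(1-p)a_0+pa_1\le p+o(1). \tag{9}
$$

**Step 3: only extreme predictions separate training from generation.** We claim that

$$
\mathrm{TV}(R_b,Q)\le a_b+o(1). \tag{10}
$$

The transition kernel of $Q$ is $q$, and that of $R_b$ is $\eta e_b+\varepsilon q$, where $e_b$ is the point mass at $b$. Let $R'$ use the kernel of $Q$ at $b$-extreme steps and that of $R_b$ elsewhere. Let $R''$ make the opposite choice.

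On the support of $R_b$ we have $Q/R_b=(R'/R_b)(R''/R_b)$. Also, $\mathrm{TV}(R_b,Q)=\mathbb E_{R_b}(1-Q/R_b)_+$, and $(1-uv)_+\le(1-u)_++(1-v)_+$ for $u,v\ge0$. Therefore

$$
\mathrm{TV}(R_b,Q)\le\mathrm{TV}(R_b,R')+\mathrm{TV}(R_b,R'').
$$

The kernels of $R_b$ and $R'$ differ only at $b$-extreme steps, and there by at most $\eta$ in total variation. Coupling them step by step gives $\mathrm{TV}(R_b,R')\le a_b$.

At every other step, bounding KL by $\chi^2$ gives

$$
\mathrm{KL}(\eta e_b+\varepsilon q\,\|\,q)\le\eta^2\,\frac{1-q(b)}{q(b)}\le\frac{\eta^2}\tau\big(-\log q(b)\big).
$$

By the chain rule, $\mathrm{KL}(R_b\|R'')\le\eta^2\ell_b/\tau=O(1/\Lambda)$. Pinsker's inequality now proves (10).

**Step 4: generation follows the majority.** Let $S$ be the fraction of ones. Since $R_b(Y_t\ne b\mid Y_{<t})\le-\log q(b\mid Y_{<t})$,

$$
\mathbb E_{R_b}|S-b|\le\ell_b/T=O(\eta\Lambda)=o(1).
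$$

Thus $\mathrm{TV}(R_0,R_1)=1-o(1)$, and (10) gives $a_0+a_1\ge1-o(1)$. Subtracting $p$ times this inequality from (9) yields $(1-2p)a_0\le o(1)$. Hence $a_0=o(1)$, and (10) gives

$$
\mathbb E_QS\le\mathbb E_{R_0}S+\mathrm{TV}(R_0,Q)=o(1).\qquad∎
$$

## B The equilibrium learns in context

Let the data be exchangeable: draw $\theta$ from a density $g$ that is continuous and strictly positive on the closed simplex over $A$, and then draw the tokens independently from $\theta$. During training, $Y_t$ has law $\eta\theta+\varepsilon q_t$ given $(\theta,Y_{<t})$. By Theorem 1 and Bayes' rule, the equilibrium reads a prefix $x_1,x_2,\dots$ through

$$
q_t=\int\theta\,g_{t-1}(\theta)\,d\theta,\qquad g_t(\theta)=g_{t-1}(\theta)\Big(\varepsilon+\eta\frac{\theta(x_t)}{q_t(x_t)}\Big),\qquad g_0=g. \tag{11}
$$

This recursion does not depend on $T$.

**Theorem 6.** *Let $x_1,x_2,\dots$ be independent draws from an interior point $\theta^*$, and let $\Sigma=\operatorname{diag}(\theta^*)-\theta^*\theta^{*\top}$. Then*

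$$
\sqrt t\,(q_t-\theta^*)\ \Rightarrow\ \mathcal N\Big(0,\frac{\Sigma}{1-\varepsilon^2}\Big).
$$

The Bayes predictor has limiting covariance $\Sigma$. Replacing half of the training inputs therefore costs only a factor $4/3$.

(Proof) Steps 1–3 hold almost surely. Let $V_t$ be the covariance matrix of $g_t$, and let $|\cdot|$ be the Euclidean norm.

*Step 1: concentration.* Write $g_t=g\,e^{\varphi_t}$. Then

$$
-\nabla^2\varphi_t(\theta)=\sum_{s\le t}\frac{\eta^2\,e_{x_s}e_{x_s}^\top}{\big(\varepsilon q_s(x_s)+\eta\theta(x_s)\big)^2}. \tag{12}
$$

The denominators are at most one. For large $t$, this matrix is thus at least $\gamma tI$, where $\gamma=\eta^2\min_a\theta^*(a)/2$.

Let $\hat\theta_t$ maximize $\varphi_t$ on the simplex. Along each ray from $\hat\theta_t$ into the simplex, $\psi=-\varphi_t$ satisfies $\psi'(r)\ge\gamma tr$. Integration by parts along the ray gives

$$
\gamma t\int r^{n}e^{-\psi}\,dr\le\int r^{n-1}\psi'e^{-\psi}\,dr\le(n-1)\int r^{n-2}e^{-\psi}\,dr.
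$$

Since $g$ is bounded above and below, integrating over directions yields $\int|\theta-\hat\theta_t|^2g_t=O(1/t)$. Hence $V_t=O(1/t)$ and $q_{t+1}-\hat\theta_t\to0$.

*Step 2: consistency.* Restrict the integral $\int g_t=1$ to the set $\{\theta\ge(1-1/t)\theta^*\}$, which has relative volume $t^{-(n-1)}$. Using $\varepsilon+\eta z\ge z^\eta$ in (11), we obtain

$$
\sum_{s\le t}\log\frac{\theta^*(x_s)}{q_s(x_s)}\le O(\log t).
$$

Let $h_s=\sum_a\sqrt{q_s(a)\theta^*(a)}\le\exp(-|q_s-\theta^*|^2/8)$. The product $\prod_{s\le t}h_s^{-1}\sqrt{q_s(x_s)/\theta^*(x_s)}$ is a nonnegative martingale and hence almost surely bounded. It follows that

$$
\sum_{s\le t}|q_s-\theta^*|^2=O(\log t). \tag{13}
$$

Moreover, (11) gives

$$
q_{t+1}-q_t=\eta\,V_{t-1}e_{x_t}/q_t(x_t), \tag{14}
$$

which is $O(1/t)$ while $q_t$ lies in a small fixed ball around $\theta^*$.

By (13), $\liminf|q_t-\theta^*|=0$. If $q_t$ did not converge, then for some small $\delta$ there would be infinitely many $t$ with $|q_t-\theta^*|\in[\delta,2\delta]$. After each of them, the distance would stay in $[\delta/2,3\delta]$ for a number of steps proportional to $t$. This contradicts (13), so $q_t\to\theta^*$.

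*Step 3: the limiting covariance.* Now $\hat\theta_t\to\theta^*$, so $\hat\theta_t$ is eventually interior. By (12),

$$
-\nabla^2\varphi_t/t\to\eta^2\operatorname{diag}(1/\theta^*)
$$

uniformly on shrinking neighborhoods of $\theta^*$. Substitute $u=\sqrt t(\theta-\hat\theta_t)$ in $g_t$ and apply dominated convergence, with an envelope proportional to $e^{-\gamma|u|^2/2}$. The matrix $\Sigma$ inverts $\operatorname{diag}(1/\theta^*)$ on the tangent space of the simplex, so $tV_t\to\Sigma/\eta^2$.

*Step 4: the limit law.* Put $Z_t=q_t-\theta^*$, $\xi_t=e_{x_t}-\theta^*$ and $A_t=t\eta V_{t-1}\operatorname{diag}(1/q_t)$. Since $A_tq_t=0$, equation (14) becomes

$$
Z_{t+1}=Z_t+A_t(\xi_t-Z_t)/t.
$$

The matrices $A_t$ are predictable. On the tangent space, they converge almost surely to $cI$ with $c=1/\eta>1$.

Fix $\delta\le1/8$. Choose a large $t_0$ such that, with probability at least $1-\delta$, we have $\|A_t-cI\|\le\delta$ for all $t\ge t_0$. Replace $A_t$ by $cI$ whenever this inequality fails. This alters the process with probability at most $\delta$.

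Let $Z'_t$ start from $Z_{t_0}$ and follow the recursion with $cI$ throughout. Up to a term $O(t^{-c})$, it is a weighted sum of the independent $\xi_s$, with weights asymptotic to $cs^{c-1}t^{-c}$. Thus $\mathbb E|Z'_t|^2=O(1/t)$. By Lindeberg's theorem, $\sqrt tZ'_t$ is asymptotically normal with covariance

$$
\frac{c^2}{2c-1}\Sigma=\frac\Sigma{1-\varepsilon^2}.
$$

The difference $D_t=Z_t-Z'_t$ satisfies

$$
D_{t+1}=(I-A_t/t)D_t+(A_t-cI)(\xi_t-Z'_t)/t.
$$

For large $t$, with constants $C,C'$ independent of $\delta$, this gives

$$
\mathbb E|D_{t+1}|^2\le\Big(\big(1-\tfrac7{8t}\big)\sqrt{\mathbb E|D_t|^2}+\frac{C\delta}{t^{3/2}}\Big)^2+\frac{C\delta^2}{t^2}\le\Big(1-\frac3{2t}\Big)\mathbb E|D_t|^2+\frac{C'\delta^2}{t^2}.
$$

Hence $\limsup_t t\,\mathbb E|D_t|^2\le2C'\delta^2$. Letting $\delta\to0$ completes the proof. ∎

The effective step size is $1/(\eta t)$, compared with $1/t$ for the Bayes predictor. On long prefixes, the model thus reacts more strongly to each new token than the true model does.

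## C Approximate equilibria inherit guarantees

Let $q$ be any model, such as a trained network. Let $\Delta=L(q;q)-\min_{q'}L(q';q)$ be its excess loss on its own training inputs.

**Proposition 7.** *For $(X,Y)\sim\mathbb P_q$ and every $S$ as in Theorem 2,*

$$
\mathrm{TV}(\mathrm{law}(Y),Q)\le\sqrt{\frac{\eta\Delta}2},\qquad
\mathbb E|S(Y)-S(X)|\le\frac1{\eta\sqrt T}+\sqrt{\frac\Delta{2T}},\qquad
\mathbb E\,d(X,Y)\le2\varepsilon\Big(\frac{H(P)}{\eta^2}+\Delta\Big).
$$

*In particular, $\mathrm{TV}(P,Q)$ is at most the sum of the first and third bounds.*

(Proof) Let $p_t$ be the law of $X_t$ given $Y_{<t}$, and now write $q_t=q(\cdot\mid Y_{<t})$. Then $\Delta=\sum_t\mathbb E\,\mathrm{KL}(p_t\|q_t)$, and $Y_t$ has conditional law $r_t=\eta p_t+\varepsilon q_t$. Convexity gives $\mathrm{KL}(r_t\|q_t)\le\eta\,\mathrm{KL}(p_t\|q_t)$. The chain rule and Pinsker's inequality prove the first bound.

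For the second, write $rf=\sum_ar(a)f(a)$ and use

$$
\eta\big(f_t(Y_t)-f_t(X_t)\big)=\big[f_t(Y_t)-\eta f_t(X_t)-\varepsilon q_tf_t\big]-\varepsilon\big[f_t(Y_t)-r_tf_t\big]-\varepsilon\eta\,(p_t-q_t)f_t.
$$

The two brackets are martingale differences, for $\sigma(X,Y_{\le t})$ and $\sigma(Y_{\le t})$ respectively, with variances at most $1/4$. By Pinsker's inequality and Cauchy–Schwarz, $\sum_t\mathbb E|(p_t-q_t)f_t|\le\sqrt{T\Delta/2}$. Summing over $t$ and dividing by $\eta T$ proves the claim.

For the third, let $G_t=\sum_ap_t(a)(1-p_t(a))$. We have $q_t\le2p_t+2(\sqrt{p_t}-\sqrt{q_t})^2$ pointwise, and $\sum_a(\sqrt{p_t(a)}-\sqrt{q_t(a)})^2\le\mathrm{KL}(p_t\|q_t)$. Therefore

$$
\mathbb P(Y_t\ne X_t\mid Y_{<t})=\varepsilon\sum_aq_t(a)(1-p_t(a))\le2\varepsilon\big(G_t+\mathrm{KL}(p_t\|q_t)\big).
$$

By Pinsker's inequality,

$$
I(X;Y_t\mid Y_{<t})=\mathbb E\sum_ap_t(a)\,\mathrm{KL}(\eta e_a+\varepsilon q_t\,\|\,r_t)\ge2\eta^2\,\mathbb E\sum_ap_t(a)(1-p_t(a))^2\ge\eta^2\,\mathbb EG_t.
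$$

The last step holds because $\sum_ap_t(a)(1-p_t(a))(1-2p_t(a))$ is the probability that three independent draws from $p_t$ are distinct, and so is nonnegative. Summing over $t$ gives $\eta^2\sum_t\mathbb EG_t\le I(X;Y)\le H(P)$, which proves the third bound. The final statement follows from $\mathrm{TV}(P,\mathrm{law}(Y))\le\mathbb P(X\ne Y)\le\mathbb E\,d(X,Y)$. ∎
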